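# A Short Proof of Equilibrium Uniqueness in Iterative Tank Filling When Users Value Quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Tank Filling (ITF) is a scheme of Luo and Tham that rewards contributors to participatory sensing with service quota. Their main theorem states that one explicit profile of declared demands is the unique Nash equilibrium and is Pareto and globally optimal. This paper derives the theorem from a single inequality about a single tank. The inequality gives the equilibrium, and its equality case gives uniqueness. We allow arbitrary positive contributions and costs. For uniqueness we assume at least two users, each of whom prefers more quota when it costs no utility. The original proof also relies on this preference, and we show that it cannot be dropped: if users care about utility alone, the equilibria are exactly the profiles whose total demand does not exceed the supply.

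## I. Introduction

A participatory sensing system builds a service, such as traffic information, from data supplied by its own users. Luo and Tham [1] proposed paying those users with access to the service. Each user declares a demand, and the ITF scheme divides a limited amount of quota so as to maximize social welfare.

This raises the question of what a user should declare. A small demand caps the quota, while a large one lowers the user's priority. The main theorem of [1], its Theorem 2, answers with a closed-form demand profile that is the unique Nash equilibrium (NE), is Pareto efficient, and attains the largest possible welfare. Its proof follows, case by case, how the allocation moves when a demand changes.

This paper asks an easier question: how much can a user secure, whatever the others declare? Every user can secure the equilibrium share, and can secure strictly more if anyone else declares a non-equilibrium demand. Since the shares add up to the whole supply, the theorem follows by summation. From [1] we use only the definitions.

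One point about the statement needs care. In [1] the payoff is defined to be utility, but the proof also counts a larger quota at unchanged utility as a gain. We make this preference explicit and, for two or more users, prove the whole theorem under it. With utility as the only concern, we prove every claim except uniqueness, and show that uniqueness is false.

## II. Related Work

Luo and Tham [1] first characterize an NE by two conditions: total demand equals supply, and all tanks have equal height. They then solve these conditions as a linear system. The theorem is announced again in their journal version [2]. Our proof needs neither step and yields the characterization as a corollary.

The closest earlier idea is due to Ma, Lee, Lui and Yau [3], who studied bandwidth bidding in peer-to-peer networks. In the notation below, their game is the case $c_i=\Psi$ for all $i$, with the allocation as payoff. They showed that a bid proportional to contribution guarantees the proportional share, and that these bids form the unique NE. The idea of a guaranteed share, and its use to verify the equilibrium, should be credited to them. What we add is inequality (5) below, for arbitrary positive costs, and the use of its equality case to get uniqueness from the same computation as the guarantee. (This account of [3] is from memory. We have compared proofs in detail only with [1], not with the full texts of [2] or [3].)

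Describing an allocation by a common water level is standard in convex optimization [4], and the picture of tanks containing ice comes from [1].

## III. System Model

There are $N\ge2$ users and a total quota $Q_{tot}>0$. User $i$ has contribution $\psi_i>0$ and cost $c_i>0$, and the quality of service is a constant $\Psi>0$. The user declares a demand $Q_i>0$, receives a quota $q_i\in[0,Q_i]$, and has utility

$$u_i=\log\Big(1+\Psi\frac{q_i}{c_iQ_i}\Big)\le u_i^{\max}\triangleq\log\Big(1+\frac{\Psi}{c_i}\Big).\tag{1}$$

Equality holds exactly when $q_i=Q_i$, in which case we call the user *fully served*. Social welfare is $S=\sum_i\psi_iu_i$.

**The ITF rule.** User $i$ owns a closed tank of bottom area $\psi_i$. It contains ice of volume $c_iQ_i/\Psi$ and has room above the ice for a volume $Q_i$ of water. Filled to level $L$, it holds the water volume

$$v_i(L)=\min\Big\{Q_i,\ \big[\psi_iL-c_iQ_i/\Psi\big]^+\Big\},\tag{2}$$

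where $[x]^+=\max\{x,0\}$. This function is continuous and nondecreasing in $L$, and involves no other user's demand.

ITF raises a common level until all tanks are full or the volume $Q_{tot}$ is spent. Writing $\ell$ for the final level, we have

$$q_j=v_j(\ell)\ \text{ for all } j,\qquad \sum_jq_j=\min\Big\{Q_{tot},\ \sum_jQ_j\Big\}.\tag{3}$$

This is what Algorithm 2 of [1] computes. If supply covers demand, it fills every tank. Otherwise, each pass raises the lowest surfaces among the non-full tanks together, until they reach the next ice surface or lid or the water runs out. After each pass, every tank therefore holds the volume (2) for the level just reached.

**Preferences.** A profile of demands is an NE if no user strictly prefers an outcome obtainable by changing only their own demand. We consider two conditions on when a user strictly prefers an outcome $(q',u')$ to an outcome $(q,u)$:

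- **(P1)** The user does so only if $q'>q$ or $u'>u$.
- **(P2)** The user does so whenever $q'>q$ and $u'\ge u$.

Both hold if the payoff is utility with ties broken by quota, or quota with ties broken by utility, or quota alone. Utility alone satisfies (P1) but not (P2). The proof in [1] invokes (P2) in the first step of its Lemma 1, where a user who is already fully served deviates to obtain more quota.

## IV. Equilibrium with Social Welfare Maximization

Define

$$w_i=\frac{\Psi\psi_i}{\Psi+c_i},\qquad L^*=\frac{Q_{tot}}{\sum_lw_l},\qquad Q_i^*=w_iL^*.\tag{4}$$

Then $\sum_iQ_i^*=Q_{tot}$.

### A. Optimal Service Demands

Since $\psi_i=(1+c_i/\Psi)w_i$, Eq. (2) can be written as

$$v_i(L)=\min\Big\{Q_i,\ \Big[w_iL-\frac{c_i}{\Psi}\,(Q_i-w_iL)\Big]^+\Big\}.$$

Let $L>0$. If $Q_i<w_iL$, the first entry of the minimum is less than $w_iL$. If $Q_i>w_iL$, the second is. If $Q_i=w_iL$, both equal $w_iL$. Hence

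$$v_i(L)\le w_iL,\quad\text{with equality if and only if } Q_i=w_iL.\tag{5}$$

**Lemma 1.** *Fix the demands of all users other than $i$. User $i$ is fully served on declaring $Q_i^*$. If $Q_k\ne Q_k^*$ for some $k\ne i$, then user $i$ is also fully served on declaring some demand larger than $Q_i^*$.*

*Proof.* Consider the continuous function

$$W(L)=w_iL+\sum_{j\ne i}v_j(L).$$

Suppose user $i$ declares $w_iL$ and is not fully served. By (5), tank $i$ would be full at level $L$, so the water ran out at a level $\ell<L$. Then $q_i<w_iL$ and $q_j\le v_j(L)$ for $j\ne i$, which gives $Q_{tot}=\sum_jq_j<W(L)$. Thus the demand $w_iL$ is fully served whenever $W(L)\le Q_{tot}$.

By (5),

$$W(L^*)\le\sum_jw_jL^*=Q_{tot},$$

which proves the first claim. If $Q_k\ne Q_k^*$ for some $k\ne i$, this inequality is strict, again by (5). By continuity, $W(L)<Q_{tot}$ for some $L>L^*$, which proves the second claim. ∎

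**Theorem 1** (Theorem 2 of [1], with the preferences made explicit). *In the model of Section III, the profile $\boldsymbol Q^*$ given by*

$$Q_i^*=\frac{\psi_i/(\Psi+c_i)}{\sum_{l=1}^N\psi_l/(\Psi+c_l)}\,Q_{tot}$$

*has the following properties.*

1. *It is Pareto efficient in the utilities, and it attains the global maximum $\sum_i\psi_i\log(1+\Psi/c_i)$ of $S$ over all demands and feasible quotas.*
2. *Under (P1), it is an NE.*
3. *Under (P1) and (P2), it is the only NE.*

*Proof.* 1) The demands sum to $Q_{tot}$, so everyone is fully served. All utilities therefore attain their upper bounds (1) simultaneously.

2) If user $i$ alone deviates, each $j\ne i$ still receives $Q_j^*$ by Lemma 1. This leaves at most $Q_i^*$ for user $i$, whose utility was already maximal. By (P1), the deviation is not a gain.

3) Suppose an NE has $Q_k\ne Q_k^*$ for some $k$. Full service gives maximal utility. So by (P2), each user's equilibrium quota is at least every demand at which that user would be fully served. Lemma 1 now gives $q_k\ge Q_k^*$, and $q_i>Q_i^*$ for all $i\ne k$. As $N\ge2$, summing gives $\sum_iq_i>Q_{tot}$, contradicting (3). ∎

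This completes the proof of the main theorem. The characterization that [1] proves beforehand, as its Lemma 1, can now be read off.

**Corollary 1.** *Under (P1) and (P2), a profile is an NE if and only if $\sum_iQ_i=Q_{tot}$ and the tank heights $h_i=Q_i/\psi_i+c_iQ_i/(\Psi\psi_i)$ are all equal.*

*Proof.* We have $h_i=Q_i/w_i$. Equal heights thus mean that $Q_i=w_iL$ for a common $L$, and the sum condition then means that $L=L^*$. ∎

Under (P1) and (P2), $\boldsymbol Q^*$ is also Pareto efficient for the preferences themselves. By (P1), a user who is better off elsewhere must have $q_i>Q_i^*$. Some other user then has $q_j<Q_j^*$ and is worse off by (P2).

### B. Assumptions Needed for Uniqueness

Lemma 1 also settles the game in which the payoff is literally $u_i$.

**Proposition 1.** *If users care only about utility, a profile is an NE if and only if $\sum_iQ_i\le Q_{tot}$. Every such profile is Pareto efficient and globally optimal.*

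*Proof.* If $\sum_iQ_i\le Q_{tot}$, everyone is fully served and has maximal utility. Otherwise some user $i$ is not fully served, and by Lemma 1 that user gains utility by declaring $Q_i^*$. ∎

For example, take $N=2$, $\psi_i=c_i=\Psi=1$ and $Q_{tot}=2$. Then $\boldsymbol Q^*=(1,1)$, but $(1/2,\,3/2)$ is also a Pareto-efficient NE for the payoffs $u_i$. So (P2) cannot simply be omitted from part 3 of Theorem 1.

The restriction $N\ge2$ is harmless, since [1] assumes a large population. A lone user receives $\min\{Q_1,Q_{tot}\}$. If that user cares only about quota, every $Q_1\ge Q_{tot}$ is optimal. If the user satisfies (P1) and (P2) and also strictly prefers higher utility at equal quota, then $Q_1^*=Q_{tot}$ is again the only optimal demand.

## V. Comparison of the Proofs

The table shows how each part of the theorem is obtained.

| Part | Proof in [1] | Proof here |
|---|---|---|
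| No other NE exists | Five cases: spare supply, three kinds of excess demand, and unequal heights | Sum the guarantees of Lemma 1 |
| $\boldsymbol Q^*$ is an NE | Two cases: raising and lowering a demand | The other users keep their guarantees |
| Formula for $\boldsymbol Q^*$ | An $N\times N$ linear system, with nonsingularity asserted | Eq. (4) |
| Global optimality | Termwise maximization | The same |

The saving comes from evaluating all tanks at the one level $L^*$, whatever level ITF actually reaches. The other users' tanks never have to be sorted into empty, partly filled and full, and we never have to identify who loses water after a deviation.

## VI. Conclusion

At water level $L$, tank $i$ holds at most $w_iL$, and exactly one demand attains this bound. For two or more users who value quota in the sense of (P1) and (P2), this fact yields the existence and uniqueness of the Luo–Tham equilibrium, and full service yields its optimality. The same fact identifies all equilibria when users value utility alone, in which case optimality survives and uniqueness does not.
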